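\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,noabbrev,capitalise]{cleveref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Phibar}{\overline\Phi}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\title{The divisibility gap for Gaussian maxima\\in large rank}
\author{Claude}
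\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $L_{N,k}$ be the least expected maximum of $N$ standard normal variables,
jointly Gaussian, whose correlation matrix has $k$ equal nonzero eigenvalues.
Paatur showed that it exceeds the expected maximum $a_k$ of $k$ independent
normals exactly when $k\nmid N$. We give an explicit formula for the excess,
accurate to a factor $1+o(1)$ as $k\to\infty$, uniformly over all $N>k$ not
divisible by $k$. If $N/k$ tends to a noninteger $\lambda_0$, the excess is
asymptotic to $\log(\lambda_0/\lfloor\lambda_0\rfloor)/\sqrt{2\log k}$. For
$N=mk+r$ with $0<r<k$, it is asymptotic to $\lceil r/m\rceil/(k\sqrt{2\log k})$
if $m$ and $r$ are fixed, and to $\sqrt{2r/(\pi kN)}$ if $m/(r\log k)\to\infty$.
The formula remains true if one only bounds the largest eigenvalue by $N/k$.
We also prove that, in every fixed rank, $\sqrt N(L_{N,k}-a_k)$ converges along
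each residue class of $N$ modulo $k$.
\end{abstract}

\section{Introduction and main results}

Let $N>k\ge2$ be integers and put $\lambda=N/k$. Denote by $\cC_{N,k}$ the set
of $N\times N$ correlation matrices $R$ with $R\preceq\lambda I$. Its members of
rank $k$ are the correlation matrices with $k$ equal nonzero eigenvalues; they
form the class $\cR_{N,k}$. For $X\sim N(0,R)$ and independent standard normals
$g_j$, define
\[
 F_R(t)=\Prob\{\max_iX_i\le t\},\qquad
 L_{N,k}=\min_{R\in\cR_{N,k}}\E\max_iX_i,\qquad
 a_k=\E\max_{j\le k}g_j.
\]
Write $\varphi$, $\Phi$ and $\Phibar=1-\Phi$ for the standard normal density,
distribution function and tail. For $R\preceq\lambda I$ and $f_i\ge0$, the
Brascamp--Lieb inequality takes the form
$\E\prod_if_i(X_i)\le\prod_i(\E f_i(X_i)^\lambda)^{1/\lambda}$
\cite[Theorem~1]{CDP}. Therefore
\begin{equation}\label{eq:BL}
 F_R(t)\le\Phi(t)^k\qquad(R\in\cC_{N,k},\ t\in\R),
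\end{equation}
and $L_{N,k}\ge a_k$. Paatur \cite{Paatur} proved that equality holds if and
only if $k\mid N$, and that otherwise the gap has order $N^{-1/2}$ for fixed $k$.

One can read \eqref{eq:BL} as saying that the $N$ variables count for at least
$k$ independent ones. We ask how many additional independent variables are
forced by a failure of divisibility. For large $k$ the answer is explicit,
whatever the size of $N$.

Assume from now on that $k\nmid N$, and divide twice with remainder:
\[
 N=mk+r,\quad 0<r<k,\qquad\qquad r=qm+s,\quad 0\le s<m.
\]
Put $b=\sqrt{2\log k}$ and $\tau(x)=2\Phi(x/2)-1$. Let $d_n=0$ for $n\le m$, and
define
\begin{equation}\label{eq:G}
 \begin{gathered}
 d_n=\sqrt{\frac{n(n-\lambda)}{\lfloor n^2/4\rfloor}}\quad(n>m),\qquad
 \epsilon_j=\tau(b\,d_{m+j})\quad(j\ge0),\\
 G=G_{N,k}=\min\{r\epsilon_1,\ q+s\epsilon_1,\ q+\epsilon_s\}.
 \end{gathered}
\end{equation}
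Note that $d_n<2$ and $0<G\le\min\{r,q+1\}$.

\begin{theorem}[Uniform asymptotics]\label{thm:main}
As $k\to\infty$, uniformly over all $N>k$ with $k\nmid N$,
\begin{equation}\label{eq:main}
 L_{N,k}-a_k=(1+o(1))\,\frac{\log(1+G_{N,k}/k)}{\sqrt{2\log k}}.
\end{equation}
The same formula holds if the minimum defining $L_{N,k}$ is taken over
$\cC_{N,k}$.
\end{theorem}

The number $G$ is the asymptotically best correction to the exponent in
\eqref{eq:BL}, in the bulk of the distribution.

\begin{theorem}[Optimal exponent]\label{thm:exponent}
Fix $K>1$ and let $W_K=\{t:1/K\le-k\log\Phi(t)\le K\}$. As $k\to\infty$,
uniformly over $N>k$ with $k\nmid N$ and over $t\in W_K$,
\[
 \max_RF_R(t)=\Phi(t)^{\,k+(1+o(1))G_{N,k}}.
\]
The maximum may be taken over $\cR_{N,k}$ or over $\cC_{N,k}$.
\end{theorem}

The error in the exponent is small relative to $G$, even when $G$ tends to zero
arbitrarily fast. Several different laws are contained in \eqref{eq:main}.

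\begin{corollary}[Regimes]\label{cor:regimes}
Let $k\to\infty$, with $N>k$ and $k\nmid N$.
\begin{enumerate}
 \item If $N/k$ tends to a noninteger $\lambda_0\in(1,\infty)$, then
 $b(L_{N,k}-a_k)\to\log(\lambda_0/\lfloor\lambda_0\rfloor)$.
 \item If $m$ and $r$ are fixed, then $kb(L_{N,k}-a_k)\to\lceil r/m\rceil$.
 \item If $N=nk-p$, where $n\ge2$ is fixed and $(p\log k)/k\to x\in(0,\infty)$,
 then
 \[
  b(L_{N,k}-a_k)\to\log\left(1+\min\left\{\frac1{n-1},\
  \tau\Bigl(\sqrt{2nx/\lfloor n^2/4\rfloor}\Bigr)\right\}\right).
 \]
 \item If $m/(r\log k)\to\infty$, then $L_{N,k}-a_k\sim\sqrt{2r/(\pi kN)}$.
\end{enumerate}
Moreover, $\sup_N(L_{N,k}-a_k)\sim(\log2)/b$. For all $N>k\ge2$ with $k\nmid N$,
the ratio of $L_{N,k}-a_k$ to $G_{N,k}/(kb)$ lies between two positive absolute
constants.
\end{corollary}

As a function of the redundancy $N/k$, the gap is thus a sawtooth. Each tooth
starts as a staircase and falls back to zero in a window of width of order
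$1/\log k$.

The mechanism is a packing problem. At most $m$ of the variables can coincide.
A cluster of $n>m$ variables must spread out. At best it splits into two nearly
equal groups at distance about $d_n$, and then it counts for $1+\tau(bd_n)$
independent variables. The three entries in \eqref{eq:G} are three ways to place
the $r$ surplus variables. One can add them singly to $r$ clusters. One can also
open $q$ new clusters of size $m$, and then add the last $s$ variables either
singly or all to one cluster.

Our last result concerns fixed rank. Paatur bounded the lower limit of the scaled
gap from below by the value $\Gamma_{k,r}$ of a finite-dimensional problem,
recalled in \cref{sec:fixed}. Convergence was left open for $k\ge3$.

\begin{theorem}[Fixed rank]\label{thm:fixed}
For every $k\ge2$ and $0<r<k$,
\[
 \lim_{m\to\infty}\sqrt{mk+r}\,(L_{mk+r,k}-a_k)=\Gamma_{k,r}.
\]
As $k\to\infty$, one has $\Gamma_{k,r}=(1+o(1))\sqrt{2r/(\pi k)}$ uniformly in $r$.
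\end{theorem}

\subsection{Relation to earlier work}

The closest work is \cite{Paatur}, where $L_{N,k}$ is introduced. For $k\nmid N$
and $N\ge2k^2$, it places the gap between $c_k/\sqrt{kN}$ and $2k/\sqrt N$, with
$c_k$ obtained by compactness. It also finds the leading constant for $k=2$. We
take from that paper the idea of comparing integer cluster sizes with $N/k$, and
the use of barycenters as cluster centers. \Cref{thm:fixed} uses its lower bound
and its device of moving diagonal mass by symmetric splitting. Our proof of
\cref{thm:main} does not use its stability theorem. In several regimes the frames
we construct have more than $k$ clusters.

Inequality \eqref{eq:BL} goes back to Brascamp and Lieb \cite{BL} and Ball
\cite{Ball}; the spectral formulation is that of Chen, Dafnis and Paouris
\cite{CDP}. Mulgund's comparison with the regular simplex \cite{Mulgund} concerns
the opposite extreme, the largest Gaussian maximum. The function $1+\tau$ is the
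extremal coefficient of the bivariate limit law of H\"usler and Reiss \cite{HR}.
Cai, Liu and Xia \cite{CLX} obtained the independent Gumbel limit for the largest
absolute coordinate under bounded spectrum and correlations bounded away from
$\pm1$. This is the phenomenon behind the case $1<\lambda_0<2$ of
\cref{cor:regimes}(1).

We rely on Plackett's identity \cite{Plackett} and on the normal comparison
method \cite{Berman,LiShao}. Bounds that use only absolute correlations do not
suffice here. For example, all matrices in $\cR_{k+1,k}$ have the same absolute
entries. Yet the regular simplex has excess $\sqrt{1+1/k}\,a_{k+1}-a_k\sim b/(2k)$,
which is asymptotically $\log k$ times the minimum. \Cref{lem:cancel} supplies the
missing cancellation. The other main ingredient, \cref{prop:cluster}, is a
Gaussian counterpart of the distance inequalities for polygons in
\cite{LP,Dumitrescu}; its proof uses the standard induction for Mantel's theorem.
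The upper bound combines random signs with Royen's Gaussian correlation
inequality \cite{Royen}.

\section{Gaussian preliminaries}\label{sec:prelim}

Until \cref{sec:fixed}, and unless stated otherwise, $k$ is sufficiently large,
$o(1)$ refers to $k\to\infty$ and is uniform in $N$, and $c,C$ are positive
absolute constants. The function $\tau$ is increasing and concave on $[0,\infty)$.
It satisfies $\tau(x)\asymp\min\{1,x\}$ and $\tau(yx)\le\max\{1,y\}\tau(x)$.

Write $X_i=\ip g{u_i}$, with unit vectors $u_i$ and a standard Gaussian vector
$g$. Then $R\in\cC_{N,k}$ means $\sum_iu_iu_i^\T\preceq\lambda I$. The class
$\cR_{N,k}$ corresponds to tight frames, that is, to $u_i\in\R^k$ with
$\sum_iu_iu_i^\T=\lambda I_k$. For a finite set $T$ put
$h_T(x)=\max_{u\in T}\ip xu$. We have
\begin{equation}\label{eq:layer}
 \E\max_iX_i-a_k=\int_\R\bigl(\Phi(t)^k-F_R(t)\bigr)\,dt.
\end{equation}

Let $\varphi_\rho$ be the standard bivariate normal density with correlation
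$\rho$. For a nonsingular correlation matrix $(\rho_{ij})$, Plackett's identity is
\begin{equation}\label{eq:plackett}
 \frac{\partial}{\partial\rho_{ij}}\Prob\{X_l\le t_l\ \forall l\}
 =\varphi_{\rho_{ij}}(t_i,t_j)\,
 \Prob\{X_l\le t_l\ \forall l\ne i,j\mid X_i=t_i,\,X_j=t_j\}.
\end{equation}
Integrating along a segment, and using continuity for singular matrices, gives
\begin{equation}\label{eq:compare}
 |F_R(t)-F_{R'}(t)|\le
 \sum_{i<j}\left|\int_{\rho'_{ij}}^{\rho_{ij}}\varphi_\rho(t,t)\,d\rho\right|.
\end{equation}

For unit vectors $u,u'$ at distance $d$, define
$\tau_t(d)=\Prob\{\ip gu\le t<\ip g{u'}\}/\Phibar(t)$.

\begin{lemma}[Two directions]\label{lem:pair}
For $t\ge1$, the function $\tau_t$ is increasing and concave on $[0,2]$, and
$0\le1-\tau_t(d)\le e^{-t^2d^2/8}$. As $t\to\infty$, one has
$\tau_t(d)=(1+o(1))\tau(td)$ uniformly in $d$.
\end{lemma}

\begin{proof}
Put $y(x)=(1-x^2/4)^{-1/2}$. The substitution $\rho=1-x^2/2$ in
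\eqref{eq:plackett} gives
\[
 \Phibar(t)\tau_t(d)=\frac1{2\pi}\int_0^dy(x)e^{-t^2y(x)^2/2}\,dx.
\]
The integrand is positive and decreasing when $t\ge1$. If both variables exceed
$t$, their sum exceeds $2t$. This has probability
$\Phibar(ty(d))\le\Phibar(t)e^{-t^2d^2/8}$, since $e^{x^2/2}\Phibar(x)$ decreases.
For $x\le t^{-3/4}$ the integrand is $(1+o(1))e^{-t^2/2-t^2x^2/8}$, which proves
the last assertion for $d\le t^{-3/4}$. For larger $d$, both sides are $1-o(1)$.
\end{proof}

For fixed $K$ and $t\in W_K$ we have
\begin{equation}\label{eq:window}
 (1-o(1))b\le t\le b,\qquad \Phibar(t)\asymp_K1/k,\qquad\varphi(t)\asymp_Kb/k.
\end{equation}

\begin{lemma}[Change of exponent]\label{lem:integral}
Fix $K>1$. Uniformly for $0<y\le2k$,
\begin{align*}
 \int_{b/2}^\infty(\Phi^k-\Phi^{k+y})\,dt&=(1+o(1))\frac{\log(1+y/k)}b,\\
 \int_{W_K}(\Phi^k-\Phi^{k+y})\,dt&\ge\Bigl(1-\frac4K-o(1)\Bigr)\frac{\log(1+y/k)}b.
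\end{align*}
\end{lemma}

\begin{proof}
Substitute $z=-k\log\Phi(t)$. For $t\ge b/2$ we have $-dz/z=(1+o(1))t\,dt$. By
Frullani's integral,
\[
 \frac{e^{-z}-e^{-(1+y/k)z}}{z\log(1+y/k)}
\]
is a probability density on $(0,\infty)$, and it is at most $2e^{-z}$. After
multiplication by $b/\log(1+y/k)$, both integrals become integrals of
$(1+o(1))b/t$ against this density. The factor $b/t$ is at most $2$, and it tends
to $1$ uniformly for $z$ in compact subsets of $(0,\infty)$.
\end{proof}

\section{The cost of a cluster}\label{sec:cost}

\subsection{A three-point inequality}

We first show that two balanced groups give the smallest exceedance probability
among configurations with a given variance.

\begin{lemma}\label{lem:triple}
Let the unit vectors $u_1,u_2,u_3$ be the vertices of an acute triangle. For
$t\ge0$, the events $E_i=\{\ip g{u_i}>t\}$ satisfy
$\Prob(\bigcup_iE_i)+\Prob(\bigcap_iE_i)\ge2\Phibar(t)$.
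\end{lemma}

\begin{proof}
Let $w$ be the circumcenter. The vectors $u_i-w$ have equal length and span a
plane orthogonal to $w$. Condition on $Y=\ip gw$ and on the length of the
projection of $g$ to this plane. The direction of the projection is uniform on a
circle, which we normalize to have length $1$. The $E_i$ become arcs of a common
length $\ell\in[0,1]$, and $\E\ell=\Phibar(t)$. Since the triangle is acute, the
gaps $\gamma_1,\gamma_2,\gamma_3$ between the midpoints of the arcs are at most $1/2$.

The union has length $U(\ell)=\sum_i\min\{\gamma_i,\ell\}$, and the intersection
has length $1-U(1-\ell)$. We must show $\E\Xi(\ell)\ge0$, where
\[
 \Xi(\ell)=U(\ell)+1-U(1-\ell)-2\ell=-\Xi(1-\ell).
\]
If $Y\le t$, then $\ell\le1/2$. In that case $U(1-\ell)=1$ and
$U(\ell)\ge\sum_i2\ell\gamma_i=2\ell$, so $\Xi(\ell)\ge0$. This settles the case
$w=0$. In general, the reflection $Y\mapsto2t-Y$ replaces $\ell$ by $1-\ell$, and
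the density of $Y$ at any $y\le t$ is at least its density at $2t-y$.
\end{proof}

\begin{proposition}[Cluster inequality]\label{prop:cluster}
Let $t\ge1$, $n\ge2$ and $0<d\le2$. Suppose the unit vectors $u_1,\ldots,u_n$
satisfy $\sum_{i<j}\norm{u_i-u_j}^2\ge\lfloor n^2/4\rfloor d^2$. Then some set $T$
of at most three of them satisfies
\[
 \Prob\{h_T(g)>t\}\ge(1+\tau_t(d))\Phibar(t).
\]
\end{proposition}

\begin{proof}
If some distance is at least $d$, take that pair. Assume that all distances are
smaller than $d$. Suppose that in every triple the two smallest squared distances
sum to less than $d^2$. Deleting a farthest pair then lowers the sum of squared
distances by less than $(n-1)d^2$. Since
$\lfloor n^2/4\rfloor=n-1+\lfloor(n-2)^2/4\rfloor$, induction contradicts the
hypothesis.

Hence some triple has sides $z\le y\le x<d$ with $y^2+z^2\ge d^2$. It is acute,
and $x+y+z\ge2y+z\ge2\sqrt{y^2+z^2}\ge2d$. Summing the probabilities of the three
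pairwise symmetric differences and using concavity gives
\[
 \Prob\Bigl(\bigcup_iE_i\Bigr)-\Prob\Bigl(\bigcap_iE_i\Bigr)
 =\bigl(\tau_t(x)+\tau_t(y)+\tau_t(z)\bigr)\Phibar(t)\ge2\tau_t(d)\Phibar(t).
\]
Add the inequality of \cref{lem:triple}.
\end{proof}

\subsection{Optimal partitions}

Define the \emph{cost} of a partition $N=n_1+\cdots+n_M$ into positive integers by
\begin{equation}\label{eq:cost}
 M-k+\sum_j\tau(bd_{n_j}).
\end{equation}

\begin{lemma}\label{lem:partition}
Every partition of $N$ with all parts at most $\lambda(1+1/b)$ has cost at least
$(1-o(1))G$.
\end{lemma}

\begin{proof}
Put $x_j=(n_j-m)_+$, $E=\sum_j\epsilon_{x_j}$ and $p=(M-k)_+$. If
$z=n_j/\lambda-1$ is positive, then $z\le1/b$ and $d_{n_j}^2\ge z$, so
$\epsilon_{x_j}\ge cbz$. Thus $k-M=\sum_j(n_j/\lambda-1)\le CE/b$, and the cost is
at least $(1-o(1))(p+E)$. It suffices to prove $p+E\ge(1-o(1))G$.

Let $y=r-pm$, so that $\sum_jx_j\ge N-Mm\ge y$. If $y\le0$, then
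$p\ge\lceil r/m\rceil\ge G$. Assume $y\ge1$, so $0\le p\le q$. Since
$p+y\epsilon_1$ is affine in $p$,
\begin{equation}\label{eq:affine}
 p+y\epsilon_1\ge\min\{r\epsilon_1,\ q+s\epsilon_1\}\ge G.
\end{equation}
This finishes the proof if all $x_j\le1$.

Otherwise $\lambda/b>1$, so $m>b-1$, and all $x_j$ are at most
$Z=2\lambda/b\le m/4$. The function
\[
 \psi(x)=\tau\bigl(2b\sqrt{1-\lambda/(m+x)}\bigr)\qquad(x\ge1)
\]
is increasing and concave. It satisfies
$\psi(j)\le\epsilon_j\le(1+m^{-2})\psi(j)$ and $\psi(Z)=1-o(1)$. Set
$y_0=\min\{y,Z\}$ and $\kappa=\min\{\psi(1),\psi(y_0)/y_0\}$. Concavity gives
$\psi(x)\ge\kappa x$ on $[1,y_0]$. With monotonicity, this gives
$\epsilon_{x_j}\ge\kappa\min\{x_j,y\}$ for every $j$. Hence $E\ge\kappa y$.

If $\kappa=\psi(1)$, use \eqref{eq:affine}. Now let $\kappa=\psi(y_0)/y_0$. If
$y\le Z$, then $y<m$, so $p=q$, $y=s$ and $p+E\ge q+\psi(s)$. If $y>Z$, then
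$E\ge(1-o(1))y/Z$. This is at least $1-o(1)$ when $p=q$, and at least $2(q-p)$
when $p<q$. In both cases $p+E\ge q+1-o(1)\ge(1-o(1))G$.
\end{proof}

\section{Comparison for nearly orthogonal centers}\label{sec:centers}

Fix $\alpha=10^{-3}$. In the next estimate, the first-order terms of Plackett's
identity are summed with their signs.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $M\le2k$, and let $v_1,\ldots,v_M$ be unit vectors with
$|\ip{v_j}{v_l}|\le3\alpha$ for $j\ne l$. Suppose that
$\sum_j\omega_jv_jv_j^\T\preceq I$, where $1/2\le\omega_j\le1$. If
$|t_j-b|\le\alpha b$ for all $j$, then
\[
 \Prob\{\ip g{v_j}\le t_j\ \forall j\}
 \le\prod_j\Phi(t_j)+Ck^{-1.3}\sum_j(1-\omega_j).
\]
\end{lemma}

\begin{proof}
Let $\Sigma=(\rho_{jl})$ be the Gram matrix and put $B=\diag(1/\omega_j)-\Sigma$.
The hypothesis gives $0\preceq B\preceq2I$ and $\Sigma\preceq2I$. With
$\beta=\tr B\le2\sum_j(1-\omega_j)$, we obtain
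\begin{equation}\label{eq:B}
 \sum_{j\ne l}\rho_{jl}^2\le2\beta,\qquad
 \sum_{j\ne l}|\rho_{jl}|\le\Bigl(\sum_j\sqrt{B_{jj}}\Bigr)^2\le2k\beta,\qquad
 \sum_{j\ne l}\rho_{jl}x_jx_l\le\beta\max_jx_j^2
\end{equation}
for all real $x_j$. The last inequality follows from $x^\T Bx\ge0$.

For $0\le\xi<1$, let $Y\sim N(0,(1-\xi)I+\xi\Sigma)$ and
$f(\xi)=\Prob\{Y_i\le t_i\ \forall i\}$. Fix $j\ne l$. For $i\ne j,l$, write
$Y_i=p_iY_j+p_i'Y_l+Z_i$, where $Z$ is independent of $(Y_j,Y_l)$. Then
\[
 \gamma_i:=|p_i|+|p_i'|\le\frac{|\rho_{ij}|+|\rho_{il}|}{1-3\alpha}\le7\alpha,
 \qquad\sum_i\gamma_i\le C\sqrt k,
\]
and each $Z_i$ has variance in $[1/2,1]$. Put
$H(y,y')=\Prob\{Z_i\le t_i-p_iy-p_i'y'\ \forall i\ne j,l\}$. On the square
$[-2b,2b]^2$, the oscillation of $H$ is at most
\[
 \sum_i\Prob\{|Z_i-t_i|\le2b\gamma_i\}
 \le\sum_i4b\gamma_ie^{-(1-15\alpha)^2b^2/2}\le Cb\,k^{1/2-0.97}\le k^{-0.4}.
\]
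Also $f(\xi)=\E[H(Y_j,Y_l)\ind_{\{Y_j\le t_j,Y_l\le t_l\}}]$, and
$|Y_j|,|Y_l|\le(1-\alpha)b$ outside an event of probability at most $k^{-0.9}$.
Hence $H(t_j,t_l)=f(\xi)+O(k^{-0.4})$.

For $|\rho|\le3\alpha$, both $\varphi_\rho(t_j,t_l)$ and its derivative in $\rho$
are bounded in absolute value by
$Cb^2k^{-2(1-\alpha)^2/(1+3\alpha)}\le k^{-1.9}$. Therefore \eqref{eq:plackett} gives
\[
 f'(\xi)=\sum_{j<l}\rho_{jl}\varphi_{\xi\rho_{jl}}(t_j,t_l)H(t_j,t_l)
 \le f(\xi)\sum_{j<l}\rho_{jl}\varphi(t_j)\varphi(t_l)
 +\sum_{j<l}\bigl(k^{-1.9}\rho_{jl}^2+Ck^{-2.3}|\rho_{jl}|\bigr),
\]
where $H$ depends on the pair. By \eqref{eq:B}, the right side is at most
$Ck^{-1.3}\beta$. Integrate over $\xi$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Fix $K>1$. Uniformly in $N$, $R\in\cC_{N,k}$ and $t\in W_K$,
\[
 F_R(t)\le\Phi(t)^{k+(1-o(1))G}.
\]
\end{proposition}

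The proof occupies this section, where constants may depend on $K$. We select
$O(k)$ of the vectors $u_i$ and compare their maximum with a maximum over
independent clusters. Fix $R$ and $t$, and put
\[
 \mu=\frac1\lambda\sum_i\delta_{u_i},\qquad A=(\log b)^{1/4},\qquad\eta=A/b.
\]
Vectors are counted with multiplicity, and balls $B(u,\eta)$ are closed. The
measure $\mu$ has mass $k$, and
\begin{equation}\label{eq:bessel}
 \int\ip ux^2\,d\mu(u)\le\norm x^2.
\end{equation}

\subsection{Clusters}

Call $u_i$ \emph{heavy} if $\mu(B(u_i,\eta))\ge1-\alpha$. Choose a maximal,
possibly empty, family $c_1,\ldots,c_M$ of heavy vectors with mutual distances
larger than $2\eta$. Their $\eta$-balls are disjoint, so $M\le2k$. If $j\ne l$ and
$\rho=|\ip{c_j}{c_l}|$, testing \eqref{eq:bessel} on a bisector of $c_j$ and
$\pm c_l$ gives $2(1-\alpha)(\sqrt{(1+\rho)/2}-\eta)^2\le1$. Thus $\rho\le2\alpha$.

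Call $j$ \emph{isolated} if no $u_i$ has distance in $(2\eta,3\eta]$ from $c_j$.
The cluster $S_j$ consists of the vectors in $B(c_j,2\eta)$ if $j$ is isolated,
and of those in $B(c_j,4\eta)$ otherwise. The clusters are disjoint. Let $n_j$,
$\delta_j\le8\eta$ and $\bar u_j$ be the size, diameter and barycenter of $S_j$. Put
\[
 D_j=n_j/\lambda\ge1-\alpha,\qquad v_j=\bar u_j/\norm{\bar u_j},\qquad
 \omega_j=D_j\norm{\bar u_j}^2.
\]
Jensen's inequality and \eqref{eq:bessel} give $\sum_j\omega_jv_jv_j^\T\preceq I$,
so $\omega_j\le1$. The sum of squared distances over unordered pairs in $S_j$
equals $n_j^2(1-\norm{\bar u_j}^2)$. It is therefore at least $n_j(n_j-\lambda)$.
It is also at most $n_j^2\delta_j^2/2$, which implies
\begin{equation}\label{eq:mass}
 \tfrac12\le D_j-\delta_j^2\le\omega_j\le1.
\end{equation}
The $v_j$ thus satisfy the hypotheses of \cref{lem:cancel}. In addition,
\begin{equation}\label{eq:v}
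 \sum_j\ip x{v_j}^2\le2\norm x^2,\qquad\sum_j|\ip x{v_j}|\le2\sqrt k\,\norm x.
\end{equation}

If $j$ is isolated, choose $T_j\subset S_j$ to maximize $\Prob\{h_{T_j}(g)>t\}$
among nonempty sets of at most three points. Otherwise let $T_j$ consist of $c_j$
and one vector at distance in $(2\eta,3\eta]$ from $c_j$. In both cases $T_j$ is
at distance more than $\eta$ from every vector outside $S_j$. Define
$\sigma_j\in[0,2]$ by
\[
 \Prob\{h_{T_j}(g)>t\}=(1+\sigma_j)\Phibar(t).
\]
In the isolated case, $\sigma_j\ge\tau_t(\delta_j)$, and
$\sigma_j\ge\tau_t(d_{n_j})$ by \cref{prop:cluster}. In the other case,
$\sigma_j\ge\tau_t(2\eta)=1-o(1)$. By \cref{lem:pair} and $b\delta_j\le8A$,
\begin{equation}\label{eq:sigma}
 \sigma_j\ge(1-o(1))\tau(bd_{n_j}),\qquad b\delta_j\le CA\sigma_j.
\end{equation}

\subsection{Residual vectors}

Let $n_0$ vectors lie outside all clusters, and put $D_0=n_0/\lambda$. If $n_0=0$,
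set $Q=0$. Otherwise let $n_*$ be the largest integer smaller than
$(1-\alpha)\lambda$. By maximality, no residual vector is heavy, so its $\eta$-ball
contains at most $n_*$ vectors. Thus $1\le n_*\le m$ and $2n_*\ge(1-\alpha)\lambda$.
Set $Q=\lceil(1-1/A)n_0/n_*\rceil$. Then
\begin{equation}\label{eq:Q}
 Q-D_0\ge cQ,\qquad Q-1\le3D_0,\qquad\lceil n_0/m\rceil\le(1+o(1))Q.
\end{equation}
The first two bounds follow from the bounds on $n_*$. The third is clear if
$Qm\ge n_0$. If $Qm<n_0$, then $(1-1/A)m<n_*<(1-\alpha)(m+1)$, so $m\le2/\alpha$.
In that case $\lceil n_0/m\rceil-Q\le n_0-Qm\le Qm/(A-1)=o(Q)$.

Choose residual vectors $p_1,\ldots,p_Q$ successively. Each is uniform among those
at distance more than $\eta$ from the earlier choices. At least
$n_0-(Q-1)n_*\ge n_0/A$ candidates are always available. The conditional law of
each choice is therefore at most $(A/D_0)\mu$. Given $p_1,\ldots,p_i$ with $i\ge1$,
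the laws of the later choices sum to at most $3A\mu$. Now \eqref{eq:bessel} gives
\begin{equation}\label{eq:random}
 \begin{gathered}
 \E\sum_i\ip{p_i}x^2\le4A\norm x^2,\qquad
 \E\sum_{i<i'}|\ip{p_i}{p_{i'}}|\le3AQ\sqrt k,\\
 \E\,\#\{i<i':|\ip{p_i}{p_{i'}}|>1/25\}\le CAQ.
 \end{gathered}
\end{equation}

\subsection{The excess of the selection}

Call the configuration \emph{exceptional} if $\lambda>\sqrt k$ and
$\sum_j\sigma_j>k/b$. If it is not exceptional, put $J=\{1,\ldots,M\}$. If it is,
choose $J$ with $k/b-2\le\sum_{j\in J}\sigma_j\le k/b$. For $j\notin J$, replace
$T_j$ by a single vector, chosen uniformly among the $u_i\in B(c_j,\eta)$ and
independently of all other choices. This vector is again at distance more than
$\eta$ from all residual vectors. Define
\[
 \Lambda=M+Q-k+\sum_{j\in J}\sigma_j
 =\sum_{j=1}^M(1-D_j)+(Q-D_0)+\sum_{j\in J}\sigma_j.
\]

\begin{lemma}\label{lem:excess}
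One has $(1-o(1))G\le\Lambda\le Ck$, and
\begin{equation}\label{eq:budget}
 Q+\sum_{j\in J}\sigma_j\le C\Lambda,\qquad
 \sum_{j=1}^M(\delta_j+1-\omega_j)\le Cb\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
The bound $\Lambda\le Ck$ follows from $M\le2k$ and \eqref{eq:Q}. In the
exceptional case, \eqref{eq:mass} gives $\sum_j(1-D_j)\ge-128k\eta^2=-o(k/b)$.
Hence $\Lambda\ge k/(2b)+cQ$. Since $G\le q+1\le2\sqrt k+1$, all assertions follow.

Otherwise, \eqref{eq:mass}, \eqref{eq:sigma} and \eqref{eq:Q} give
\[
 \Lambda\ge\sum_j(1-\omega_j)+(1-o(1))\sum_j\sigma_j+cQ,
\]
and this implies \eqref{eq:budget}. Consider a partition of $N$ into
$n_1,\ldots,n_M$ and $\lceil n_0/m\rceil$ further parts of size at most $m$. All
parts are at most $\lambda(1+64\eta^2)\le\lambda(1+1/b)$. By \eqref{eq:sigma} and
\eqref{eq:Q}, the cost is at most $\Lambda+o(Q+\sum_j\sigma_j)=(1+o(1))\Lambda$.
Apply \cref{lem:partition}.
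\end{proof}

\subsection{Decoupling}

Let $T=\{p_1,\ldots,p_Q\}\cup\bigcup_jT_j$. For $u\in T_j$, write
$u=\kappa_uv_j+z_u$ with $z_u\perp v_j$. Then $\norm{z_u}\le\delta_j$ and
$\kappa_u=1-o(1)$. With independent copies $g^{(j)}$ of $g$, define
\[
 X'_u=\kappa_u\ip g{v_j}+\ip{g^{(j)}}{z_u}\qquad(u\in T_j).
\]
Let the $X'_{p_i}$ be further independent standard normals. This model preserves
the covariances within each $T_j$.

\begin{lemma}\label{lem:decouple}
The mean, over the random choice of $T$, of
$|\Prob\{h_T(g)\le t\}-\Prob\{\max_{u\in T}X'_u\le t\}|$ is $o(\Lambda/k)$.
\end{lemma}

\begin{proof}
We bound the mean of the right side of \eqref{eq:compare}. By \eqref{eq:window},
\begin{equation}\label{eq:density}
 \varphi_\rho(t,t)\le Cb^2k^{-2}e^{b^2|\rho|}\le k^{-1.9}\qquad(|\rho|\le1/25).
\end{equation}
Call a sum of covariance differences \emph{negligible} if its mean is at most
$Ck^{3/4}(Q+\sum_j\delta_j)$. When the correlations involved are at most $1/25$ in
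absolute value, \eqref{eq:density} and \eqref{eq:budget} show that a negligible
sum contributes $O(bk^{-1.15}\Lambda)=o(\Lambda/k)$.

\emph{Pairs containing some $p_i$.} Their model correlation is zero. Consider
first those with $|\rho|>1/25$. If $u\in T_j$ and $|\ip{p_i}u|>1/25$, then
$|\ip{p_i}{v_j}|>1/50$. So the expected number of such pairs is at most $CAQ$, by
\eqref{eq:v} and \eqref{eq:random}. Each term in \eqref{eq:compare} is the absolute
difference between a joint exceedance probability and $\Phibar(t)^2$. The two
vectors are more than $\eta$ apart, so \cref{lem:pair} bounds the term by
$Ce^{-A^2/9}/k$. The total is $o(Q/k)$. For the other pairs, \eqref{eq:v},
\eqref{eq:random} and the Cauchy--Schwarz inequality give
\[
 \E\sum|\rho|\le3AQ\sqrt k+6Q\sqrt k+3\sqrt{4AQ}\sum_j\delta_j,
\]
which is negligible because $Q\le4k$.

\emph{Pairs $u\in T_j$, $u'\in T_l$ with $j\ne l$.} Both correlations are at most
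$3\alpha$ in absolute value. They differ by at most
\[
 |\ip{z_u}{v_l}|+|\ip{v_j}{z_{u'}}|+|\ip{z_u}{z_{u'}}|.
\]
The first two terms have a negligible sum by \eqref{eq:v}. For the third we use
$\ip x{z_{u'}}^2\le2\ip x{u'}^2+2\ip x{v_l}^2$.

If $\lambda\le\sqrt k$, this gives
$\sum_{u'}\ip x{z_{u'}}^2\le(2\lambda+12)\norm x^2$. Hence
$\sum_{u'}|\ip{z_u}{z_{u'}}|\le Ck^{3/4}\delta_j$, and the total is negligible.

Assume $\lambda>\sqrt k$. For the random vectors $u'\in T_l$ with $l\notin J$, the
same inequality and \eqref{eq:bessel} give
$\E\sum_{l\notin J}\ip x{z_{u'}}^2\le8\norm x^2$. Since $z_u$ is independent of
$z_{u'}$ for $l\ne j$, the pairs with an index outside $J$ also have a negligible
sum. For $j,l\in J$, put
\[
 x_{uu'}=|\ip{v_j}{v_l}|+|\ip{z_u}{v_l}|+|\ip{v_j}{z_{u'}}|.
\]
The pairs with $x_{uu'}>\eta^2$ satisfy, by \eqref{eq:v},
\[
 \sum|\ip{z_u}{z_{u'}}|\le\eta^{-2}\sum\delta_j\delta_lx_{uu'}
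 \le Cb^2\sqrt k\sum_j\delta_j,
\]
which is negligible. For the remaining pairs, both correlations are at most
$65\eta^2$ in absolute value. By the first bound in \eqref{eq:density} and by
\eqref{eq:sigma}, their third terms contribute at most
\[
 \frac{Ce^{65A^2}}{k^2}\Bigl(\sum_{j\in J}b\delta_j\Bigr)^2
 \le\frac{CA^2e^{65A^2}}{k^2}\Bigl(\sum_{j\in J}\sigma_j\Bigr)^2
 \le\frac{CA^2e^{65A^2}}b\cdot\frac\Lambda k=o(\Lambda/k).
\]
Here we used that $\sum_{j\in J}\sigma_j\le k/b$ whenever $\lambda>\sqrt k$, and
that $A^2=\sqrt{\log b}$.
\end{proof}

\begin{proof}[Proof of \cref{prop:lower}]
Fix $T$ and condition on the $g^{(j)}$. The event $\max_{u\in T_j}X'_u\le t$
becomes $\ip g{v_j}\le t_j$, where
\[
 t_j=\min_{u\in T_j}\frac{t-\ip{g^{(j)}}{z_u}}{\kappa_u}.
\]
We have $|t_j-b|\le\alpha b$ unless some $|\ip{g^{(j)}}{z_u}|$ exceeds
$\alpha b/2$. This cannot happen if $\delta_j=0$. Otherwise it has probability at
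most $6k^{-\alpha^2/(4\delta_j^2)}\le\delta_jk^{-2}$, since $\delta_j\le8\eta=o(1)$.

The $t_j$ are independent. For $j\in J$, Bernoulli's inequality gives
$\E\Phi(t_j)=1-(1+\sigma_j)\Phibar(t)\le\Phi(t)^{1+\sigma_j}$. For $j\notin J$,
$\E\Phi(t_j)=\Phi(t)$. Thus \cref{lem:cancel} and \eqref{eq:budget} give
\[
 \Prob\{\max_{u\in T}X'_u\le t\}
 \le\Phi(t)^{k+\Lambda}+Ck^{-1.3}\sum_j(1-\omega_j+\delta_j)
 =\Phi(t)^{k+\Lambda}+o(\Lambda/k).
\]
Every choice of $T$ satisfies $F_R(t)\le\Prob\{h_T(g)\le t\}$. By
\cref{lem:decouple}, $F_R(t)\le\Phi(t)^{k+\Lambda}+o(\Lambda/k)$. Since
$\Lambda\le Ck$ and $t\in W_K$, the right side equals
$\Phi(t)^{k+(1-o(1))\Lambda}$. \Cref{lem:excess} completes the proof.
\end{proof}

\section{A matching construction}\label{sec:upper}

\subsection{Frames with prescribed cluster sizes}

The three entries in \eqref{eq:G} are the costs \eqref{eq:cost} of three
partitions. In each, all parts not mentioned equal $m$. The first has $k$ parts,
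of which $r$ equal $m+1$. The second has $k+q$ parts, of which $s$ equal $m+1$. The
third has $k+q$ parts, of which one equals $m+s$. Fix one of cost $G$, say
$n_1\ge\cdots\ge n_M$. It has $M\ge k$ and $n_1\le2m$.

\begin{lemma}\label{lem:frame}
There is a tight frame of $N$ unit vectors in $\R^k$, divided into $M'\ge k$
blocks, with the following properties. The set $T_j$ of directions in block $j$
has at most two points and diameter $\ell_j\le1/2$, and
\begin{equation}\label{eq:blocks}
 M'-k+\sum_j\tau(b\ell_j)\le(1+o(1))G.
\end{equation}
If $m>k^2$, then $M'=k$, the block sizes are the $n_j$, and $\ell_j\le C\sqrt{k/m}$.
\end{lemma}

\begin{proof}
Let $p$ be the number of parts larger than $\lambda$; then $p<k$. Put
$\beta_j=n_j-\lambda$ for $j\le p$ and $\beta_j=n_j$ for $j>p$. These numbers lie in
$(0,\lambda]$ and sum to $\lambda(k-p)$. They are therefore majorized by the vector
with $k-p$ entries $\lambda$ and all other entries zero. By the Schur--Horn theorem
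\cite{Horn}, they form the diagonal of a real symmetric matrix with that spectrum.
Factoring this matrix gives unit vectors
$z_j\in\operatorname{span}(e_{p+1},\ldots,e_k)$ with
\[
 \sum_j\beta_jz_jz_j^\T=\lambda\sum_{l>p}e_le_l^\T.
\]

For $j>p$, take $n_j$ copies of $z_j$. For $j\le p$, write $n=n_j$ and define
$\theta\in(0,\pi/2]$ by $\sin^2\theta=\lambda(n-\lambda)/\lfloor n^2/4\rfloor$. This
ratio is at most $1$, because $\lambda>m\ge\lceil n/2\rceil$. Take
$\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ copies of two unit vectors at angle
$\theta$. In their plane, the sum of the outer products has trace $n$ and
determinant $\lambda(n-\lambda)$. We can thus place them in the plane of $e_j$ and
$z_j$ so that this sum is $\lambda e_je_j^\T+\beta_jz_jz_j^\T$. The whole family is
then tight.

The two directions are at distance
$\ell_j=\sin\theta/\cos(\theta/2)\le d_n/\cos(\theta/2)$. If $d_n\le b^{-1/2}$, then
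$\theta=o(1)$ and $\tau(b\ell_j)\le(1+o(1))\tau(bd_n)$. If $d_n>b^{-1/2}$, make the
two directions separate blocks. This replaces $\tau(bd_n)=1-o(1)$ by $1$ in the
cost, and \eqref{eq:blocks} follows. If $m>k^2$, then $q=0$ and
$d_n\le C\sqrt{k/m}\le b^{-1/2}$, so no part is split.
\end{proof}

\subsection{Random signs}

Multiply each block by an independent uniform sign. The frame remains tight. Let
$\overline F$ be the average of $F_R$ over the signs.

\begin{lemma}\label{lem:signs}
There is $G'=(1+o(1))G$ such that, for all $t\ge b/2$,
\begin{equation}\label{eq:upper-tail}
 \overline F(t)\ge\Phi(t)^{k+G'\max\{1,t/b\}}-CGe^{-8t^2}.
\end{equation}
Moreover, $\int_{-\infty}^{b/2}(\Phi^k-\overline F)\,dt=o(G/(kb))$.
\end{lemma}

\begin{proof}
Let $H_j=\{x:h_{T_j}(x)\le t\}$, and let $\gamma$ be standard Gaussian measure. Then
\[
 \overline F(t)=\int\prod_j\tfrac12(\ind_{H_j}+\ind_{-H_j})\,d\gamma.
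\]
On $H_j\cup-H_j$, the $j$th factor equals $\frac12(1+\ind_{H_j\cap-H_j})$. The
complement of $H_j\cup-H_j$ is empty if $T_j$ is a point. If $T_j=\{u,u'\}$, it is
contained in $\{|\ip x{u-u'}|>2t\}$, which has measure
$2\Phibar(2t/\ell_j)\le\ell_je^{-8t^2}$. By \eqref{eq:blocks}, these measures sum to
at most $CGe^{-8t^2}$.

The Gaussian correlation inequality \cite{Royen} states that
$\gamma(B\cap B')\ge\gamma(B)\gamma(B')$ for origin-symmetric convex sets $B,B'$.
Expanding the product and applying it to each term gives
\[
 \int\prod_j\tfrac12(1+\ind_{H_j\cap-H_j})\,d\gamma
 \ge\prod_j\tfrac12\bigl(1+\gamma(H_j\cap-H_j)\bigr)\ge\prod_j\gamma(H_j).
\]
Since $0\le\tau_t\le1$, we have
\[
 \gamma(H_j)=\Phi(t)-\tau_t(\ell_j)\Phibar(t)
 \ge\Phi(t)\bigl(1-\Phibar(t)/\Phi(t)\bigr)^{\tau_t(\ell_j)}
 =\Phi(t)^{1+(1+o(1))\tau_t(\ell_j)}.
\]
\Cref{lem:pair} and \eqref{eq:blocks} now prove \eqref{eq:upper-tail}.

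For the last assertion, $d_n^2\ge4(1-\lambda/n)\ge2/N$ for $n>m$, so
$G\ge cN^{-1/2}$. Also $\Phi(b/2)^{k-1}\le e^{-\sqrt k}$. The integral is
nonnegative by \eqref{eq:BL} and is at most $be^{-\sqrt k}$. This suffices if
$m\le k^2$.

Let $m>k^2$ and fix the signs. Form a $k\times k$ matrix $V$ with one column from
each block. Tightness and \cref{lem:frame} give
$\norm{VV^\T-I}_{\mathrm{op}}\le Ck\sqrt{k/m}\le Ck^2N^{-1/2}$. The singular value
decomposition shows that $V$ is within this distance of an orthogonal matrix. After
a rotation, every frame vector is thus within $Ck^2N^{-1/2}$ of some $e_j$. Hence
\begin{align*}
 \int_{-\infty}^{b/2}(\Phi^k-F_R)\,dt
 &=\E\min\{\max_iX_i,b/2\}-\E\min\{\max_jg_j,b/2\}\\
 &\le Ck^2N^{-1/2}\,\E\bigl[\norm g\ind_{\{\max_jg_j\le b/2\}}\bigr]
 \le Ck^{5/2}N^{-1/2}e^{-\sqrt k/2}.
\end{align*}
This is $o(G/(kb))$.
\end{proof}

\subsection{Proofs of the large-rank results}

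\begin{proof}[Proof of \cref{thm:main,thm:exponent}]
\Cref{thm:exponent} follows from \cref{prop:lower} and \eqref{eq:upper-tail},
because $t\le b$ and $e^{-8t^2}=o(1/k)$ on $W_K$.

For $R\in\cC_{N,k}$, the integrand in \eqref{eq:layer} is nonnegative. Restrict the
integral to $W_K$ and apply \cref{prop:lower,lem:integral}. Letting $k\to\infty$
and then $K\to\infty$ proves the lower bound in \eqref{eq:main}.

For the upper bound, $L_{N,k}-a_k\le\int_\R(\Phi^k-\overline F)\,dt$. Apply
\cref{lem:signs}. The range $t\le b/2$ and the term $CGe^{-8t^2}$ contribute
$o(G/(kb))$. On $[b/2,b+1]$, the exponent in \eqref{eq:upper-tail} is at most
$k+(1+o(1))G$, and \cref{lem:integral} gives the main term. The remaining range
contributes at most
\[
 CG\int_{b+1}^\infty t\,\Phibar(t)\,dt\le CG\,\Phibar(b+1)\le CGe^{-b}/k=o(G/(kb)).
\]
Since $\log(1+G/k)\asymp G/k$ and $\cR_{N,k}\subset\cC_{N,k}$, both forms of
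\cref{thm:main} follow.
\end{proof}

\begin{proof}[Proof of \cref{cor:regimes}]
In (1), $m=\lfloor\lambda_0\rfloor$ eventually and $\epsilon_1\to1$, so
$G/k\to(\lambda_0-m)/m$. In (2), $\epsilon_j\to1$ for $j\ge1$, so
$G\to\lceil r/m\rceil$. In (3), $m=n-1$ eventually, $r/k\to1$ and
$b^2d_n^2\to2nx/\lfloor n^2/4\rfloor$. In (4), $q=0$ and $s=r$ eventually. Since
$\tau(x)\sim x/\sqrt{2\pi}$ as $x\to0$,
\begin{equation}\label{eq:sqrt}
 \epsilon_r\sim b\sqrt{\frac{2r(k-1)}{\pi mk}},\qquad
 r\epsilon_1\sim b\sqrt{\frac{2r^2(k-r)}{\pi mk}}.
\end{equation}
As $r(k-r)\ge k-1$, we get $G\sim\epsilon_r\to0$. Each of the four claims now
follows from \eqref{eq:main}.

The assertion on the supremum follows from $G<k$ and from (1) with
$\lambda_0\uparrow2$. The last assertion follows from \eqref{eq:main} for large $k$.
For each remaining $k$, the gap is positive and of order $N^{-1/2}$ by
\cite[Theorem~1.2]{Paatur}. So is $G$, since \eqref{eq:sqrt} also holds for fixed
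$k$ as $m\to\infty$.
\end{proof}

\section{The limit in fixed rank}\label{sec:fixed}

Fix $k$ and $r$. We recall the relaxed problem of \cite[Section~8]{Paatur}. Its
data are integers $s_1,\ldots,s_k$ with sum $r$, sets $K_j\subset e_j^\perp$ of at
most $k(k+1)/2$ points, and centered probability measures $\nu_j$ on $K_j$. Their
covariance matrices must satisfy
\begin{equation}\label{eq:moments}
 ks_j-r=\tr\Sigma_j-\sum_{l\ne j}(\Sigma_l)_{jj}.
\end{equation}
The number $\Gamma_{k,r}$ is the infimum over these data of
\[
 \Psi=\sum_j\E\bigl[\ind_{\{g_j>\max_{l\ne j}g_l\}}h_{K_j}(g)\bigr].
\]
By \cite[Proposition~8.2]{Paatur}, the infimum is attained, and it is at most
$\liminf_m\sqrt N(L_{N,k}-a_k)$, where $N=mk+r$. We show that optimal data can be
realized by exact frames.

\begin{proof}[Proof of \cref{thm:fixed}]
Fix optimal data. Removing points of weight zero does not increase $\Psi$, so
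assume there are none. Implied constants may depend on these data.

Divide the indices into sets $I_j$ of size $n_j=m+s_j$. Choose $z_i\in K_j$ for
$i\in I_j$ so that each point $z$ occurs $n_j\nu_j(\{z\})+O(1)$ times. Put
$P=\lfloor N/(4k^2)\rfloor$. For each ordered pair $(j,l)$ with $l\ne j$, reserve
$P$ pairs of indices in $I_j$. For large $N$ this can be done so that all the pairs
are disjoint and the two indices of each pair have the same $z_i$.

Let $\mathcal D$ be the compact convex set of symmetric $k\times k$ matrices $Y$ with
\[
 \tr Y=0,\qquad|Y_{jj}|\le N^{-1/4},\qquad|Y_{jl}|\le N^{1/8}\quad(j\ne l).
\]
On each pair reserved for $(j,l)$, let $\zeta_i$ take the two values
$\pm\sqrt{(Y_{ll}-Y_{jj})_+/(2kP)}\,e_l$. Put $\zeta_i=0$ for the other indices.
For $i\in I_j$, define
\[
 h_i=\frac{z_i}{\sqrt N}+\zeta_i+\frac k{2N}\sum_{l\ne j}Y_{jl}e_l,\qquad
 u_i=\frac{e_j+h_i}{\sqrt{1+\norm{h_i}^2}}.
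\]
These are unit vectors. Uniformly on $\mathcal D$, the three terms of $h_i$ are
$O(N^{-1/2})$, $O(N^{-5/8})$ and $O(N^{-7/8})$. Over $I_j$, the sum of the $z_i$ is
$O(1)$, and the sums of $\zeta_i$ and $z_i\zeta_i^\T$ vanish. Consequently
\[
 \sum_{i\in I_j}h_ih_i^\T
 =\frac1k\Sigma_j+\frac1k\sum_l(Y_{ll}-Y_{jj})_+e_le_l^\T+O(N^{-3/4}).
\]

Let $\mathcal E(Y)=\sum_iu_iu_i^\T-\lambda I_k$. For $j\ne l$,
\[
 \mathcal E(Y)_{jl}=\sum_{i\in I_j}h_{i,l}+\sum_{i\in I_l}h_{i,j}+O(1)=Y_{jl}+O(1).
\]
On the diagonal, \eqref{eq:moments} and $\tr Y=0$ give
\begin{align*}
 \mathcal E(Y)_{jj}
 &=n_j-\lambda-\sum_{i\in I_j}\norm{h_i}^2
   +\sum_{l\ne j}\sum_{i\in I_l}h_{i,j}^2+O(N^{-1})\\
 &=\frac1k\sum_l(Y_{jj}-Y_{ll})+O(N^{-3/4})=Y_{jj}+O(N^{-3/4}).
\end{align*}
Also $\tr\mathcal E(Y)=0$. For large $N$, the continuous map
$Y\mapsto Y-\mathcal E(Y)$ therefore sends $\mathcal D$ into itself. By Brouwer's
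theorem it has a fixed point, and there the frame is exactly tight.

For this frame, $u_i=e_j+z_i/\sqrt N+o(N^{-1/2})$ uniformly in $i\in I_j$. If $g_j$
is the unique largest coordinate of $g$, then
$\sqrt N(\max_i\ip g{u_i}-g_j)\to h_{K_j}(g)$. The left side is $O(\norm g)$, so
dominated convergence gives $\limsup_m\sqrt N(L_{N,k}-a_k)\le\Gamma_{k,r}$. This
proves the first assertion.

For fixed $k$, \eqref{eq:sqrt} shows that $\sqrt N\log(1+G/k)/b$ tends to
$\sqrt{2r(k-1)/\pi}\,/k$ as $m\to\infty$. The error in \eqref{eq:main} is uniform
in $N$, so the second assertion follows.
\end{proof}

\section{Further questions}

The proof of \cref{thm:main} uses a very slowly growing parameter and gives no
useful rate of convergence in $k$. The true rate is not determined here. We also do
not classify the near-minimizers, or give a closed form for $\Gamma_{k,r}$ at any
fixed $k\ge3$.

The upper bound is obtained by averaging over signs. It would be interesting to
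know the best signs even for $N=k+1$, where every feasible frame comes from a
regular simplex by reversing some of its vertices.

\end{document}
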